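# Traps in the Variance Surface of a Power-Law Control Variate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive control variate methods tune a parameter by local search, and their theory guarantees only that a critical point of the variance is approached. We examine this guarantee for the model tested by Kim and Henderson: an absorbing birth-death chain with the martingale control generated by $\theta_1y^{\theta_2}$. We take $\theta_1\ge0$ and assume that its other bounds do not bind. Let $v^*$ be the optimal variance. We prove that every basin of the variance surface that excludes the optimum has depth at most $v^*$, and that the depths of disjoint such basins sum to at most $600v^*$, for all chains and costs. Conversely, when the range of exponents contains a left neighbourhood of 1, any finitely many depths with sum below $v^*$ can be exceeded with unit costs. The resulting basins give almost no variance reduction, while the optimum removes almost all the variance. The worst-case number of disjoint basins of depth $\epsilon v^*$, $0<\epsilon<1$, is therefore of exact order $1/\epsilon$.

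## 1 Introduction

Consider estimating the expected cost that a birth-death chain accrues before absorption at 0, and let $X$ be the cost on one path. Each function $u$ on the state space yields a martingale control variate. Kim and Henderson [2004] experiment with $u(y;\theta)=\theta_1y^{\theta_2}$, tuning $\theta$ to reduce the variance $v(\theta)$ of the controlled estimator.

Their Corollaries 13 and 20 show that the tuned parameter approaches the first-order critical points of $v$.Ceonvergence to the optimum follows if there is only one such point. A contour plot suggests that this is so in their Example 2, although $v$ is not convex. We ask how far that observation extends.

Fix a minimizer $\theta^*$ of $v$ and put $v^*=v(\theta^*)$. A *trap* at level $\lambda$ is a connected component of $\{v<\lambda\}$ that does not contain $\theta^*$. Its *depth* is $\lambda$ minus the minimum of $v$ on it. Every trap contains a local minimizer, and every strict local minimizer other than $\theta^*$ lies in a trap. We allow exponents in $[\alpha,\beta]\subset(0,\infty)$ and amplitudes $\theta_1\ge0$, and we assume that any further bounds on $\theta_1$ do not bind.

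Our first result is an example. If $\alpha<1\le\beta$, then even with unit costs there can be arbitrarily many traps on which $v$ is nearly $\operatorname{var}X$, while $v^*/\operatorname{var}X$ is nearly 0. Their total depth can be nearly $v^*$. Stochastic approximation with small gains, started at the bottom of such a trap, is barely better than naïve simulation. Thus convergence to a critical point cannot be strengthened to any guarantee of variance reduction.

Our second result shows that the example is extremal up to a constant. No trap is deeper than $v^*$, and disjoint traps have total depth at most $600v^*$. These bounds do not involve the number of states, the transition probabilities, the costs or the range of exponents. They are expressed in terms of the optimal variance, which may be arbitrarily smaller than the variance inside the traps. We also prove the uniqueness suggested by the contour plot.

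Kim and Henderson [2007] is the journal treatment of their two procedures. Belomestny et al. [2022] give finite-sample bounds for nonlinear control variates, assuming global minimization of the sample variance. That nonlinear least squares problems can have many local minima is well known; see Braess [1986] and Auer et al. [1996]. Our traps are essentially the spurious valleys of Venturi et al. [2019], and depth is used as in Hajek [1988]. The bound for one trap is a short application of the betweenness idea of Dunham [1969]. The bound on total depth is the main theorem and uses total positivity [Karlin, 1968]. We know of no earlier bound of that form, even for fitting one exponential to data.

Section 2 reduces the problem to one dimension. Section 3 bounds the depth of one trap and treats two cases with none. Sections 4 and 5 bound the total depth, and Section 6 constructs the example. Section 7 records what remains open.

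We write $a^+=\max(a,0)$ and $\mathbf 1_A$ for the indicator of $A$.

## 2 The Birth-Death Model

Let $Z$ be a Markov chain on $\{0,\dots,d\}$, $d\ge3$, started at $x\ge1$ and absorbed at 0 at time $T$. From $y\in\{1,\dots,d-1\}$ it moves up with probability $p(y)\in(0,1)$ and down with probability $q(y)=1-p(y)$. From $d$ it moves to $d-1$.

For a real cost function $f$, put $X=\sum_{j<T}f(Z_j)$ and $\mu(y)=E_yX$. The control variate generated by $u$ is

$$M_T(u)=\sum_{j<T}\big[u(Z_{j+1})-E(u(Z_{j+1})\mid Z_j)\big],$$

and $v(\theta)=\operatorname{var}\big(X-M_T(u(\cdot;\theta))\big)$.

Let $G(x,y)$ be the expected number of visits to $y$. For $1\le y\le d-1$ and $s>0$ define

$$w(y)=G(x,y)p(y)q(y),\qquad \Delta(y)=\mu(y+1)-\mu(y-1),\qquad b_s(y)=(y+1)^s-(y-1)^s.$$

The weights $w(y)$ are positive. Inner products and norms are weighted by them: $\langle a,b\rangle=\sum_yw(y)a(y)b(y)$.

We have $X-M_T(u)=\mu(x)+M_T(\mu-u)$. At $y<d$ an increment of the martingale generated by $h$ has conditional variance $p(y)q(y)[h(y+1)-h(y-1)]^2$, and at $d$ it vanishes. Since the increments are orthogonal,

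$$v(\theta)=\|\Delta-\theta_1b_{\theta_2}\|^2,\qquad \operatorname{var}X=\|\Delta\|^2. \tag{1}$$

A matrix or kernel is *totally nonnegative* if all its minors, with both arguments in increasing order, are nonnegative. Our depth bounds use only (1) and the following two conditions.

**Assumption B1** Each $b_s(y)$ is positive and smooth in $s$, and $\ell_s(y)=\partial_s\log b_s(y)$ is strictly increasing in $y$.

**Assumption B2** The kernel $(y,s)\mapsto b_s(y)$ is totally nonnegative.

Note that **B1** makes $b_t/b_s$ increasing in $y$ when $s<t$.

**Lemma 1** *The power-law family satisfies **B1** and **B2**.*

**Proof.** Write $b_s(y)=s\int_{y-1}^{y+1}t^{s-1}dt$. Then $\ell_s(y)-1/s$ is the mean of $\log t$ on $[y-1,y+1]$ under a density proportional to $t^{s-1}$. It lies strictly between the corresponding means on $[y-1,y]$ and $[y,y+1]$, which gives **B1**.

The kernel $t^{s-1}$ is totally nonnegative [Karlin, 1968]. Integration over ordered disjoint unit intervals preserves this property, by multilinearity of determinants. Adding adjacent intervals is multiplication by a nonnegative bidiagonal matrix, which preserves it by the Cauchy–Binet formula. ■

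We now eliminate $\theta_1$. Put $\phi_s=b_s/\|b_s\|$ and $g(s)=\langle\Delta,\phi_s\rangle$. At exponent $s$, the best nonnegative amplitude and its variance are

$$\hat\theta_1(s)=\frac{g(s)^+}{\|b_s\|},\qquad V(s)=\|\Delta\|^2-(g(s)^+)^2 .$$

The function $V$ is continuously differentiable. The next assumption is in force throughout.

**Assumption B3** The parameter set is $\Theta=I\times[\alpha,\beta]$, where $0<\alpha<\beta$ and $I\subseteq[0,\infty)$ is a closed interval containing $\hat\theta_1(s)$ for all $s\in[\alpha,\beta]$.

For fixed $s$, the set $\{\theta_1\in I:v(\theta_1,s)<\lambda\}$ is nonempty exactly when $V(s)<\lambda$. It is then an interval containing $\hat\theta_1(s)$, which is continuous in $s$. Hence traps correspond to the components of $\{V<\lambda\}$ that do not contain $s^*=\theta_2^*$. The correspondence preserves depth and disjointness, so we work with $V$ from now on.

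## 3 A Single Trap

**Proposition 2** *If $s\le t\le u$, then $V(t)\le V(s)+V(u)$. Consequently every trap has depth at most $v^*$.*

**Proof.** The function $A=\hat\theta_1(s)b_s/b_t$ is nonincreasing in $y$, and $B=\hat\theta_1(u)b_u/b_t$ is nondecreasing. Therefore

$$\min\{A(y),B(y)\}\le\max\{A(y'),B(y')\}\quad\text{for all }y,y'.$$

It follows that some constant $c\ge0$ lies between $A(y)$ and $B(y)$ for every $y$. By convexity, in each coordinate,

$$(\Delta-cb_t)^2\le(\Delta-\hat\theta_1(s)b_s)^2+(\Delta-\hat\theta_1(u)b_u)^2 .$$

Summing with weights $w$ proves the inequality.

If $s$ minimizes $V$ on a trap at level $\lambda$, then $V(t)\ge\lambda$ for some $t$ between $s$ and $s^*$. Thus $\lambda\le V(s)+v^*$. ■

**Remark 1** The birth-death structure matters. Start a chain at 5 and let it move to 1 or 4 with equal probability. Let 4 move to 2 or 3 with equal probability, and let 1, 2 and 3 move to 0. With costs $(f(1),\dots,f(5))=(1,2,3,\frac32,\frac52)$ we have $\mu(y)=y$ and

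$$v(\theta_1,s)=\tfrac14\big(3-\theta_1(4^s-1)\big)^2+\tfrac18\big(1-\theta_1(3^s-2^s)\big)^2 .$$

This vanishes at $(1,1)$ and $(1/5,2)$ but is bounded away from 0 on the line $s=3/2$. So there is a trap although $v^*=0$.

The next result verifies the uniqueness hypothesis of Corollaries 14 and 21 of Kim and Henderson [2004] in two cases. Case (ii) includes the chain of their Example 2.

**Proposition 3** *Suppose that (i) $v^*=0<\operatorname{var}X$, or (ii) $f\equiv1$ and $p(y)\equiv p\le1/2$. Then $v$ has exactly one first-order critical point in $\Theta$.*

**Proof.** In both cases $\Delta>0$, so $g>0$. By **B3** and strict convexity in $\theta_1$, the critical points of $v$ correspond to the first-order critical points of $V$ on $[\alpha,\beta]$. It suffices to show that any zero $s$ of $g'$ is a strict global maximizer of $g$ on $(0,\infty)$. Indeed, $g'$ then either has constant sign or is positive before $s$ and negative after it.

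Let $g'(s)=0$ and $\rho=\Delta-g(s)\phi_s$. Then $\langle\rho,b_s\rangle=\langle\rho,\ell_sb_s\rangle=0$.

The nonempty set $J=\{y:\rho(y)\ge0\}$ is an interval. In case (i) this holds because $\rho/b_s$ is monotone. In case (ii),

$$\mu(y)-\mu(y-1)=1+2\sum_{i=1}^{d-y}(p/q)^i,$$

so $\Delta$ is decreasing and concave. If $s\ge1$, then $b_s$ is nondecreasing and $\rho$ is decreasing. If $s<1$, then $b_s$ is convex and $\rho$ is concave.

Fix $t\ne s$. Apply **B2** to the exponents $s,s+\epsilon,t$ and let $\epsilon\downarrow0$. This shows that $b_t(y)/b_s(y)$ is a convex function of $\ell_s(y)$. Subtract its chord through the endpoints of $J$, or a supporting line if $J$ is a single point. The difference is nonpositive on $J$ and nonnegative elsewhere.

The two orthogonality relations now give $\langle\rho,b_t\rangle\le0$. Hence $g(t)\le g(s)\langle\phi_s,\phi_t\rangle<g(s)$. ■

## 4 Many Traps: Preliminaries

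Proposition 2 would allow each of many traps to have depth $v^*$. To rule this out we need three facts about the curve $\phi_s$.

Call a continuous curve of unit vectors $\chi_s$ *receding* if

$$0\le\langle\chi_s,\chi_u\rangle\le\langle\chi_s,\chi_t\rangle\langle\chi_t,\chi_u\rangle\qquad(s\le t\le u). \tag{2}$$

The kernel $K(s,t)=\langle\phi_s,\phi_t\rangle$ is positive, and it is totally nonnegative by **B2** and Cauchy–Binet. Its minor with rows $s,t$ and columns $t,u$ shows that $\phi$ is receding.

**Lemma 4** *Let $\chi$ be receding on a compact interval. The interval can be cut into finitely many consecutive closed cells $C_1,\dots,C_n$ such that*

*(i) $\langle\chi_s,\chi_t\rangle\ge1/2$ whenever $s$ and $t$ lie in one cell, with equality for the endpoints of each of $C_1,\dots,C_{n-1}$, and*

*(ii) $\sum_j\max_{s\in C_j}\langle e,\chi_s\rangle^2\le5\|e\|^2$ for every vector $e$.*

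**Proof.** End each cell when the inner product with its initial vector first falls to $1/2$. Uniform continuity makes the number of cells finite, and (2) gives (i).

Choose one vector from each cell. By (2), the vectors from cells $i<j$ have inner product at most $2^{-(j-i-1)}$. Their Gram matrix is nonnegative with row sums at most $1+2\cdot2=5$. Its largest eigenvalue is therefore at most 5, which is (ii). ■

**Lemma 5** *If $a<b$ and $K(a,b)\ge1/2$, then for each $y$ the total increase and the total decrease of $\phi_s(y)$ over $s\in[a,b]$ are each at most $3(\phi_a(y)+\phi_b(y))$.*

**Proof.** For $s\in[a,b]$, **B1** gives

$$\phi_s(y)\phi_b(y')\le\phi_b(y)\phi_s(y')\quad(y'\le y),\qquad \phi_s(y)\phi_a(y')\le\phi_a(y)\phi_s(y')\quad(y'>y).$$

Multiply these by $w(y')\phi_a(y')$ and $w(y')\phi_b(y')$ respectively, and sum over $y'$. We obtain $\phi_s(y)K(a,b)\le\phi_a(y)+\phi_b(y)$. Thus

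$$\phi_s(y)\le A:=2(\phi_a(y)+\phi_b(y)).$$

Next write

$$\phi_s(y)^{-2}=\sum_{y'}w(y')\frac{b_s(y')^2}{b_s(y)^2}=S_-(s)+S_+(s),$$

where $S_-$ collects the terms with $y'\le y$. Then $S_-$ is nonincreasing and $S_+$ is nondecreasing. Both are nonnegative, and their sum is at least $A^{-2}$. The total decrease of $\phi_s(y)$ is therefore at most

$$\frac12\int_a^b(S_-+S_+)^{-3/2}S_+'\,ds\le\frac12\int_0^\infty\max(z,A^{-2})^{-3/2}dz=\frac32A .$$

The same calculation with $-S_-'$ bounds the total increase. ■

The third fact uses the following reduction theorem.

**Theorem 6 (Whitney 1952)** *Let $A$ be a totally nonnegative matrix with $A_{i1}>0$, $A_{i+1,1}>0$ and $A_{j1}=0$ for $j>i+1$. Subtracting $A_{i+1,1}/A_{i1}$ times row $i$ from row $i+1$ leaves a totally nonnegative matrix.*

Fix $s_0$. For $s\ge s_0$ define

$$r(s)=1/K(s_0,s),\qquad \psi_s=r(s)\phi_s,\qquad \tau_s=\psi_s'/\|\psi_s'\| .$$

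By **B1**, $\phi'_s\neq0$. Since $\phi_s'$ is orthogonal to $\phi_s$, also $\psi_s'\neq0$. By (2), $r=\|\psi\|$ is nondecreasing. Finally $\langle\phi_{s_0},\psi_s\rangle=1$, so $\langle\phi_{s_0},\tau_s\rangle=0$.

**Lemma 7** *The curve $\tau$ is receding.*

**Proof.** Take $s_0<s_1<\dots<s_n$. The Gram matrix of the vectors $\psi_{s_i}$ is totally nonnegative, and its first row and column consist of ones. Apply Theorem 6 to the rows from the bottom up, and then to the columns from right to left. It follows that the differences $\psi_{s_i}-\psi_{s_{i-1}}$ have a totally nonnegative Gram matrix.

Retain three differences, normalize them, and let their intervals shrink to $s<t<u$. The entries and one $2\times2$ minor of the limiting matrix give (2). Coincident points follow by continuity. ■

## 5 The Total Depth

We bound the total amount by which $V$ falls as the exponent moves away from any given point.

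**Theorem 8** *For every $s_0\in[\alpha,\beta]$,*

$$\int_{s_0}^\beta(-V'(s))^+ds\le300V(s_0),\qquad\int_\alpha^{s_0}(V'(s))^+ds\le300V(s_0).$$

*Consequently the depths of any pairwise disjoint traps sum to at most $600v^*$.*

**Proof.** Reversing the orders of both $y$ and $s$ preserves **B1** and **B2**. It is therefore enough to bound the first integral.

Put $g_0=g(s_0)^+$ and $e=\Delta-g_0\phi_{s_0}$, so that $\|e\|^2=V(s_0)$. For $s\ge s_0$ write

$$g(s)=\kappa(s)+\eta(s),\qquad\kappa(s)=g_0/r(s),\qquad\eta(s)=\langle e,\phi_s\rangle .$$

The function $\kappa$ is nonnegative and nonincreasing, so the claim holds if $e=0$. Otherwise rescale $\Delta$ so that $\|e\|=1$, and hence $|\eta|\le1$. Split $[s_0,\beta]$ into an initial interval on which $\kappa\ge9$ and a final interval on which $\kappa\le9$. Either may be empty.

*The initial interval.* Here $g\ge8$ and $8/9\le g/\kappa\le10/9$. Put $h=g/r$. Differentiating $g=\langle\Delta,\psi\rangle/\|\psi\|$ and using $\langle\Delta,\tau\rangle=\langle e,\tau\rangle$ gives

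$$-V'=2h\big[\langle e,\tau\rangle-h\langle\psi,\tau\rangle\big]\,\|\psi'\| . \tag{3}$$

By Lemma 7 we may apply Lemma 4 to $\tau$ on this interval. On a cell $[a,b]$ put

$$E=\max_{s\in[a,b]}|\langle e,\tau_s\rangle|\le1,\qquad \sigma(s)=\int_a^s\|\psi_t'\|\,dt.$$

All inner products of tangents are nonnegative, and within the cell they are at least $1/2$. Hence

$$\langle\psi_s,\tau_s\rangle=\int_{s_0}^s\langle\psi_t',\tau_s\rangle\,dt\ge\sigma(s)/2 . \tag{4}$$

Suppose that $V'(s)<0$. Then (3) and (4) imply $h(s)\sigma(s)<2$, so $\sigma(s)<r(s)/4$. Consequently

$$\tfrac34r(s)\le r(s)-\sigma(s)\le r(a)\le r(s).$$

Set $h_0=g_0/r(a)^2$. Since $h=(g/\kappa)g_0/r^2$, we obtain $h_0/2\le h(s)\le10h_0/9$ at every such $s$. Substitution in (3) yields

$$\int_a^b(-V')^+ds\le\frac{20}9h_0\int_0^\infty\Big(E-\frac{h_0\sigma}4\Big)^+d\sigma=\frac{40}9E^2 .$$

By Lemma 4(ii), the initial interval contributes at most $200/9<23$.

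*The final interval.* Now apply Lemma 4 to $\phi$, obtaining cells $C_1,\dots,C_n$. By (2), $\kappa\le9\cdot2^{1-j}$ on $C_j$. Let $|e|$ be the coordinatewise absolute value of $e$, and put

$$F_j=\max_{s\in C_j}\langle|e|,\phi_s\rangle .$$

Then $F_j\le1$ and $\sum_jF_j^2\le5$. Lemma 5, applied in each coordinate, gives $\int_{C_j}(\eta')^+ds\le6F_j$.

Since $\kappa'\le0$, on $C_j$ we have

$$(-V')^+=2g^+(g')^+\le2(\kappa+F_j)(\eta')^+ .$$

The final interval therefore contributes at most

$$12\sum_j\big(9\cdot2^{1-j}F_j+F_j^2\big)\le12(18+5)=276 .$$

The two contributions sum to less than 300.

For the last assertion take $s_0=s^*$. If a trap $J$ lies to the right of $s^*$, then $V$ equals its level at its left endpoint. Its depth is thus at most $\int_J(-V')^+ds$. Traps to the left are treated symmetrically. Summing over disjoint intervals completes the proof. ■

## 6 The Lower Bound

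We now construct many traps with unit costs, so that $X$ is the absorption time. The states are divided into blocks at widely separated scales. As the exponent rises to 1, the control acts on these blocks one after another. It helps on the even blocks and harms on the odd ones.

**Theorem 9** *Let $\alpha<1\le\beta$ and $\zeta\in(0,1/2)$, and let $\delta_1,\dots,\delta_k>0$ have sum less than 1. There is a birth-death chain with $f\equiv1$ and $x=1$ such that*

*(i) $0<v^*\le\zeta\operatorname{var}X$,*

*(ii) there are $k$ disjoint traps, the $i$th having depth greater than $\delta_iv^*$, and*

*(iii) $v\ge(1-\zeta)\operatorname{var}X$ on all of these traps.*

**Proof.** Given $c_1,\dots,c_d>0$, put $c_{d+1}=0$ and $p(y)=c_{y+1}/(c_y+c_{y+1})$. Then $G(1,y)=(c_y+c_{y+1})/c_1$. The differences $D_y=\mu(y)-\mu(y-1)$ satisfy $D_d=1$ and $q(y)D_y-p(y)D_{y+1}=1$. Hence

$$c_1w(y)=\frac{c_yc_{y+1}}{c_y+c_{y+1}},\qquad D_y=1+\frac2{c_y}\sum_{z>y}c_z,\qquad\Delta(y)=D_y+D_{y+1}. \tag{5}$$

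The construction has three large parameters. We let first $\Lambda$, then the integer $L$, and finally $R$ tend to infinity. The required inequalities hold with room to spare in this iterated limit, so they hold for suitable finite values.

For $0\le j\le2k$ define

$$N_j=2^{L^{2j+1}},\qquad s_j=1-L^{-(2j+2)}.$$

Let $d=N_{2k}$ and $N_{-1}=0$. Block $j$ consists of the integers in $(N_{j-1},N_j]$. Its intended weight is $W_j$, where

$$W_{2i-1}=\delta_i\quad(1\le i\le k),\qquad W_{2i}=R\quad(0\le i<k),\qquad W_{2k}=R^2 .$$

Put $\gamma_j=W_j/N_j$ and $\gamma_{2k+2}=0$. For large $L$ the $\gamma_j$ decrease and every $s_j$ lies in $(\alpha,1)$. On block $j$ set $c_y=\gamma_j$, with the exception that

$$c_{N_j}=\Lambda(\gamma_j-\gamma_{j+2})/2\qquad\text{for even }j .$$

Replace $\Delta$ by $\Delta/(2\Lambda)$ and $w$ by $2c_1w$. This multiplies every variance by the same constant.

Let $\Lambda\to\infty$. By (5), $D_y/\Lambda\to0$ at the exceptional indices. At the other indices of block $j$ the limit is 1 if $j$ is even and $\gamma_{j+1}/\gamma_j$ if $j$ is odd. In particular the limiting $\Delta$ takes values in $[0,1]$.

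Now let $L\to\infty$. The states $N_j-1$ and $N_j$ each have weight at most $2\gamma_0\to0$, so they are negligible. Every other state of block $j$ has weight $\gamma_j$, and the weight of the block tends to $W_j$. Outside the negligible states, $\Delta$ tends to 1 on even blocks and to 0 on odd blocks.

The function

$$\frac{b_{s_j}(y)}{2s_j}=\frac12\int_{y-1}^{y+1}t^{s_j-1}dt$$

is at most $1/s_j\to1$. For $y\le N_j$ it is at least $(N_j+1)^{s_j-1}\to1$. If $j<2k$ and $y\ge\sqrt{N_{j+1}}+1$, it is at most $2^{-L/2}$. The states between these two ranges have total weight tending to 0. Thus its distance in norm from the indicator of blocks $0,\dots,j$ tends to 0.

Let $P_j$ and $Q_j$ be the sums of $W_i$ over even and odd $i\le j$, respectively. We have shown that $\|\Delta\|^2\to P_{2k}=R^2+kR$ and

$$g(s_j)^2\to\frac{P_j^2}{P_j+Q_j}=P_j-Q_j+\frac{Q_j^2}{P_j+Q_j}.$$

The last fraction is at most $1/R$. In the iterated limit, therefore,

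$$V(s_j)=P_{2k}-P_j+Q_j+o(1). \tag{6}$$

In particular,

$$v^*\le V(s_{2k})=\delta_1+\dots+\delta_k+o(1), \tag{7}$$

which gives the upper bound in (i).

Let $B$ be the last block. By the Cauchy–Schwarz inequality,

$$g(s)\le\|\Delta\mathbf 1_{B^c}\|+\|\Delta\|\,\|\phi_s\mathbf 1_B\| .$$

By **B1**, $\|\phi_s\mathbf 1_B\|$ is nondecreasing in $s$. At $s_{2k-1}$ it tends to 0 as $L\to\infty$. Since $\|\Delta\mathbf 1_{B^c}\|^2\to kR$,

$$V(s)\ge R^2-o(1)\qquad\text{uniformly on }[\alpha,s_{2k-1}]. \tag{8}$$

For $1\le i\le k$, (6) gives

$$V(s_{2i-1})-V(s_{2i-2})=\delta_i+o(1).$$

Let $J_i$ be the component of $\{V<V(s_{2i-1})\}$ containing $s_{2i-2}$. Then $J_1\subseteq[\alpha,s_1)$. For $i\ge2$, (6) also gives $V(s_{2i-3})>V(s_{2i-1})$, so $J_i\subseteq(s_{2i-3},s_{2i-1})$.

The $J_i$ are therefore disjoint. By (7) and (8) they exclude $s^*$ and satisfy (iii). The depth of $J_i$ is at least $\delta_i-o(1)$, which exceeds $\delta_iv^*$ by (7). Finally, $v^*>0$ by Proposition 2. ■

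**Corollary 10** *Let $\alpha<1\le\beta$. Let $N(\epsilon)$ be the largest number of disjoint traps of depth at least $\epsilon v^*$, over all chains and costs of Section 2. Then $N(\epsilon)=0$ for $\epsilon>1$, and*

$$\lceil1/\epsilon\rceil-1\le N(\epsilon)\le600/\epsilon\qquad(0<\epsilon<1).$$

*In particular, the constant 1 in the depth bound of Proposition 2 is optimal.*

**Proof.** The upper bounds are Proposition 2 and Theorem 8. For the lower bound take $k=\lceil1/\epsilon\rceil-1$ and every $\delta_i=\epsilon$ in Theorem 9. ■

These traps can hold the stochastic approximation procedure of Kim and Henderson [2004, Section 5]. At each step it simulates $m\ge2$ paths and takes a projected step, with gain $a_n$, down the gradient of their sample variance. Its estimator $\mu_n$ averages the controlled outputs of the first $n$ steps. On a compact box its gradient estimates are unbiased and have uniformly bounded second moments; see their Proposition 5, Corollary 13 and Section 7.

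**Corollary 11** *Let $\alpha<1\le\beta$, $m\ge2$ and $\zeta\in(0,1/2)$. There are a chain with unit costs, a compact box satisfying **B3**, and an initial parameter such that $v^*\le\zeta\operatorname{var}X$ and, whenever $\sum_na_n^2$ is sufficiently small,*

$$mn\operatorname{var}\mu_n\ge(1-2\zeta)\operatorname{var}X\qquad\text{for every }n\ge1.$$

**Proof.** Use the construction of Theorem 9 with $k=2$. Let $\mathcal B$ be the trap in $\Theta$ corresponding to $J_2$, and let $\lambda$ be its level. Since $g>0$, we have $\lambda<\operatorname{var}X=v(0,s)$. Thus for $I=[0,A]$ with $A$ large, the closure of $\mathcal B$ lies in the interior of $\Theta$. Start at a minimizer $\theta^{(0)}$ of $v$ on $\mathcal B$.

Choose a smooth nondecreasing function $\chi$ with values in $[0,1]$, equal to 0 at $v(\theta^{(0)})$ and to 1 near $\lambda$. Put $U=\chi(v)$ on $\mathcal B$ and $U=1$ elsewhere in $\mathbb R^2$. Then $U$ has bounded second derivatives, and projection onto $\Theta$ does not change its value. Also $\nabla U\cdot\nabla v\ge0$ on $\Theta$. Taylor's theorem gives a constant $C$ with

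$$E\big[U(\theta^{(n+1)})\mid\theta^{(0)},\dots,\theta^{(n)}\big]\le U(\theta^{(n)})+Ca_n^2 .$$

So $U(\theta^{(n)})+C\sum_{j\ge n}a_j^2$ is a nonnegative supermartingale. By the maximal inequality, the iterates ever leave $\mathcal B$ with probability at most $C\sum_na_n^2$. If this is at most $\zeta$, orthogonality of the batch errors gives

$$mn\operatorname{var}\mu_n=\frac1n\sum_{j<n}Ev(\theta^{(j)})\ge(1-\zeta)^2\operatorname{var}X.\qquad■$$

## 7 Final Remarks

Local search can lose nearly all of the available variance reduction in this model. Yet the barriers responsible are small, individually and in total, whenever a good control exists. Since the depth bounds use only **B1**–**B3**, they also hold for the weighted least squares fit of $\theta_1e^{\theta_2t}$, $\theta_1\ge0$, to arbitrary data at two or more distinct points.

The constant for one trap is exact, but the constant for total depth is not. We have shown that it lies between 1 and 600, and we conjecture that it is 1. The chains of Theorem 9 are very large, and we have not determined how small they can be. Our depth bounds concern the true variance surface, and we do not claim them for its finite-sample approximation.
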